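# Lipschitz Maps of (2,3,5)-Distributions Are Smooth or Locally Factor through Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maps that are locally Lipschitz for the sub-Riemannian distances of rank 2 distributions. No injectivity, distortion bound or sign of the Jacobian is assumed. For distributions with growth vector (2,3,5) and a connected source we prove an alternative: either the map is a smooth local equivalence of the distributions, or its image has measure zero and it locally factors through a tree. In every dimension n ≥ 5, for distributions of maximal growth with generic symbol, we prove that the map is a smooth local equivalence on an open set whose complement has an image of measure zero. The proofs rest on nonnegative null Lagrangians. In the (2,3,5) case the basic one is built from the covector of an abnormal geodesic.

## 1 Introduction

This paper deals with maps between manifolds that carry bracket generating distributions of rank 2. A metric on such a distribution gives a length to every admissible path, and hence a distance on the manifold. The distance depends on the metric, but two objects do not: the abnormal geodesics and the class of locally Lipschitz maps.

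Montgomery [20] discovered that an abnormal geodesic can minimize length, and Liu and Sussmann [19] showed that this is typical in rank 2. Bryant and Hsu [6] found that short arcs of such curves are $C^1$-isolated among admissible paths with the same end-points. Agrachev and Sarychev [2] explained why their minimality does not depend on the metric. Under the Strong Generalized Legendre Condition, an arc without conjugate points is $W_{1,1}$-isolated among the paths whose velocities obey a convex constraint.

The constraint is essential. In the simplest model, a competitor with planar projection $(x,w)$ must satisfy $\int w^2dx=0$. This forces $w=0$ when $\dot x>0$, but one small loop destroys the argument.

We ask what happens when all abnormal geodesics are deformed at once, by a map of the manifold. It turns out that a Lipschitz bound is then the only constraint needed.

Our main result, Theorem 3, concerns growth vector (2,3,5). A locally Lipschitz map with connected source is either a smooth local equivalence everywhere, or it collapses everywhere and locally factors through a tree. In particular there are no folds, no branch points and no partial collapse. Theorem 2 and Proposition 6.2 give a local statement for generic symbols of maximal growth in each dimension $n\ge5$: outside a closed set with null image, the map is a smooth local equivalence. We prove the global alternative only for (2,3,5).

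Earlier regularity theorems start from a nondegenerate map. Contact diffeomorphisms of rigid Carnot groups are smooth if they are $C^2$ (Ottazzi and Warhurst [21]) or $C^1$ (Austin [3] for the flat (2,3,5)-distribution, Lelmi [18] in general). Capogna and Cowling [10] treated 1-quasiconformal maps. Kleiner, Müller and Xie [15] stated the regularity conjecture for quasiconformal homeomorphisms of rigid groups. For products, complexified groups and flag manifolds they proved rigidity of Sobolev maps whose differential is invertible almost everywhere [15, 16]. Here the differential may a priori degenerate or change orientation on arbitrary measurable sets, and the distributions need not be flat. Maps that are not Lipschitz are not considered.

The mechanism is as follows. In the flat (2,3,5) model, the covector of the abnormal lines with a given direction is a left-invariant 1-form $\psi$. The 3-form $\psi\wedge d\psi$ is closed. One component of its pull-back is $\Delta^2\dot w^2$, where $\Delta$ is the horizontal Jacobian of the map and $\dot w$ is the transversal control of the image of a line. Like $w^2\dot x$, this quantity is a divergence. Unlike $w^2\dot x$, it is never negative.

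We borrow several tools. The mollification comes from Buser and Karcher [7] and from [15]. The use of positive null Lagrangians follows the theory of differential inclusions (see [24]). Section 7 uses Simon's scaling method [23]. The tree factorization follows ideas of Wenger and Young [26] and Züst [28].

Section 2 fixes notation. Section 3 introduces null Lagrangians and estimates their integrals, and Section 4 applies them to maps asymptotic to the identity. The main results are stated in Section 5. Section 6 verifies their algebraic hypothesis and gives examples. The two longer proofs occupy Sections 7 and 8.

## 2 Preliminaries

All distributions are smooth, bracket generating and of rank 2, with a constant growth vector that begins with (2,3,5). A *local equivalence* is a smooth local diffeomorphism carrying one distribution to the other. We write $\operatorname{Reg}f$ for the open set of points near which $f$ is a local equivalence.

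**Carnot groups.** The *symbol* of a distribution at a point is a graded nilpotent Lie algebra $\mathfrak g=V_1\oplus\dots\oplus V_s$. Let $G$ be its simply connected group, with identity $0$, dilations $\delta_r$, distance $d$ and projection $\pi:G\to V_1$. We fix a homogeneous basis $X_1,\dots,X_n$ of left-invariant fields, with $X_3=[X_1,X_2]$, weights $w_a$ and dual forms $\theta_a$. We put $Q=\sum w_a$, $|x|=d(0,x)$ and $B_R=B(0,R)$, and we write $\operatorname{av}_B$ for the mean over $B$. The $L^1$ Poincaré inequality holds on balls [14]. The group with growth vector (2,3,5) is the *Cartan group*.

A graded endomorphism $A$ of $\mathfrak g$ is determined by its matrix $(a_{ij})$ on $V_1$. The symbols $\|A\|$, $\operatorname{tr}A$ and $\Delta=\Delta(A)$ denote the norm, trace and determinant of this matrix. If $\Delta\ne0$, then $A$ is an automorphism. If $\Delta=0$, the image of $A$ has dimension at most one, and we call $A$ *singular*.

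**Lemma 2.1** *Let $u$ be a vector field with distributional coefficients on a connected open subset of $G$.*

*(a) If $[X_1,u]$ and $[X_2,u]$ are horizontal, then $u$ belongs to a fixed finite-dimensional space of polynomial fields.*

*(b) If $u$ is defined on $G$ and the non-horizontal components of $[X_i,u]$, $i=1,2$, are polynomials, then $u$ is polynomial.*

**Proof.** Since $\dim V_3=2$, the operator $\operatorname{ad}X$ has rank at least 2 for every nonzero $X\in V_1\otimes\mathbb C$. Hence the Tanaka prolongation of $\mathfrak g$ is finite-dimensional [12, 21]. For smooth fields, (a) is then Tanaka's theorem [25]. The general case follows by averaging over left translations, as in [3, 18].

Right-invariant derivatives commute with the operator in (b) and lower the weighted degree of polynomials. So all sufficiently high right-invariant derivatives of $u$ satisfy (a). Still higher ones vanish, and $u$ is polynomial. □

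**Blow-ups.** Near a point of a manifold $M$ choose a chart in which the distribution is spanned by
$$X_i=\partial_i+\sum_{a\ge3}c_{ai}\partial_a,\qquad i=1,2,\tag{2.1}$$
and declare these fields orthonormal. Let $z^p$ be Bellaïche's privileged coordinates at $p$ [4]. We use the following standard properties.

- The map $z^p$ depends smoothly on $p$. It and its inverse are polynomials of bounded degree in the chart, and $z^p_i=x_i-x_i(p)$ for $i=1,2$.
- In the coordinates $\delta_{1/r}z^p$ the fields $rX_i$ keep the form (2.1). For each $k$ their coefficients are polynomials of bounded degree, up to $O(r^{k+1})$ on compact sets.
- As $(p,r)\to(\bar p,0)$, these fields converge smoothly to those of the Carnot group $G_{\bar p}$ of the symbol. The rescaled distances converge too, and on compact sets they are at most $C|z-z'|^{1/s}$.

On a Carnot group we take $z^p(x)=\log(p^{-1}x)$. For a $K$-Lipschitz map $f:M\to M'$ put
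$$f_{p,r}=\delta_{1/r}\circ z^{f(p)}\circ f\circ(z^p)^{-1}\circ\delta_r .$$
As $r\to0$ these maps subconverge locally uniformly to $K$-Lipschitz maps of Carnot groups, called *blow-ups*. The same holds with moving base points and varying maps.

An admissible path in a Carnot group is determined by its initial point and its projection to $V_1$. So a Lipschitz map $\varphi$ of Carnot groups is determined by $\pi\varphi$ and one value. In particular, if $\varphi(0)=0$ and $\pi\varphi$ is a linear function of $\pi$, then $\varphi$ is a graded homomorphism.

Consequently, at every Lebesgue point of the horizontal differential $Df=(X_jf_i)_{i,j\le2}$, the blow-up is the homomorphism with this matrix. This is Pansu's theorem [22].

We also need two classical facts.

*Campanato's theorem* [8]. Let $\beta>0$ be a non-integer. Suppose that on every Euclidean ball of radius $t$ a bounded function is within $Ct^\beta$ of a polynomial of fixed degree. Then it is locally $C^\beta$, with norm controlled by $C$ and its supremum.

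*Bony's theorem* [5], combined with the Rashevsky–Chow theorem. Let $U$ be a nonempty proper open subset of a connected manifold with a bracket generating distribution. Then some coordinate ball in $U$ has a boundary point $p\notin U$ at which the distribution is not tangent to the ball. We call $p$ an *accessible* boundary point of $U$.

## 3 Null Lagrangians

**Definition 3.1** Let $\omega\in\Lambda^k\mathfrak g^*$ be closed and let $\xi\in\Lambda^k\mathfrak g$ be a cycle, both homogeneous of the same weight. They define a function $A\mapsto\omega(A\xi)$ on graded endomorphisms. Linear combinations of such functions, constants included, are called *null Lagrangians*. A null Lagrangian is *tangential* if its cycles lie in the exterior algebra of $\ker\theta_1$. □

Thus the null Lagrangians are the matrix coefficients of the action of $A$ on the homology $H_*(\mathfrak g)$.

**Example 3.2** Let $\mathfrak g$ be free nilpotent of step $s\ge3$, and let $v\in V_1$ and $\ell\in V_1^*$. The filiform quotient associated with $\ell$ gives covectors $\psi_j\in V_j^*$ with
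$$\psi_2=\theta_3,\qquad d\psi_j=-\ell\wedge\psi_{j-1}\quad(j\ge3),\qquad \psi_j(\operatorname{ad}_v^{j-2}X_3)=\ell(v)^{j-2}.$$
The form $\ell\wedge\psi_{s-1}\wedge\psi_s=-\psi_s\wedge d\psi_s$ is closed, and $v\wedge\operatorname{ad}_v^{s-3}X_3\wedge\operatorname{ad}_v^{s-2}X_3$ is a cycle. They give the null Lagrangian
$$\Delta^2\,\ell(Av)^{2s-4}.\tag{3.1}$$

For $s=3$ the form $\psi_3$ is the abnormal covector of the lines tangent to $\ker\ell$. In this case $\ell\wedge\psi_3$ is closed, and $v\wedge[v',X_3]$ is a cycle for all $v,v'\in V_1$. So the Cartan group has the null Lagrangians
$$\ell(Av),\qquad \Delta\,\ell(Av)\,\ell(Av'),\qquad\Delta^2\ell(Av)^2.\tag{3.2}$$
They are tangential when $v=X_2$. □

Let $\varphi:G\to G$ be $K$-Lipschitz. We put
$$y=\pi\varphi-\pi,\qquad \operatorname{osc}(x,r)=\min_{c\in V_1}\operatorname{av}_{B(x,r)}|y-c| .$$
Write $\varphi(x)=W(x)\,x\exp y(x)$, so that $W$ takes values in $[G,G]$. For $X\in V_1$ we have $\varphi^{-1}X\varphi=X+Xy$. The formula for the derivative of $\exp$ therefore gives
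$$W^{-1}XW=\operatorname{Ad}_x\Big([y,X]+\tfrac12[y,Xy]+O(|y|^2)\Big)\tag{3.3}$$
for bounded $y$, with the remainder in $V_3\oplus\dots\oplus V_s$.

**Lemma 3.3** *Let $e=\operatorname{osc}(0,1)$. After composing $\varphi$ with a left translation, $y$ and $\log W$ are bounded on $B_1$ in terms of $K$. Moreover $\operatorname{av}_{B_1}|y|=e$, and the $L^1(B_1)$ norms of $\log W$ and of its horizontal derivatives are at most $Ce$.*

**Proof.** A first translation makes the optimal constant $c$ zero. Further translations by elements of $[G,G]$ keep $y$ and multiply $W$ on the left, so we can arrange $W(0)=0$. Then (3.3) gives $|X_i\log W|\le C|y|$ for $i=1,2$. By the Poincaré inequality, $\log W$ is within $Ce$ of its mean $\bar v$ in $L^1$. Now multiply by $\exp(-\bar v)$. □

**Lemma 3.4** *Let $N$ be a null Lagrangian with $N(I)=0$, let $\zeta\in C_c^\infty(G)$ and let $h>0$. Put $[\zeta]_\rho=\sum_a\rho^{w_a}|X_a\zeta|$, omitting $a=1$ if $N$ is tangential. Then*
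$$\Big|\int\zeta N(D\varphi)\Big|\le C\int|\zeta|\,\frac{\operatorname{osc}(\cdot,h)}h+C\int_0^h\Big(\int[\zeta]_\rho\operatorname{osc}(\cdot,\rho)\Big)\frac{d\rho}{\rho^2}.\tag{3.4}$$
*Suppose that $d(x,\varphi(x))\le K'h$ on the $h$-neighborhood of $\operatorname{supp}\zeta$, and let $E$ be the $h$-neighborhood of $\{x:\varphi(x)\ne x\}$. Then*
$$\Big|\int\zeta N(D\varphi)\Big|\le C\int_E[\zeta]_h .\tag{3.5}$$
*The constants depend only on $G,N,K,K'$. Finally, if $K$-Lipschitz maps $\varphi_j$ converge locally uniformly to $\varphi$, then $N(D\varphi_j)\to N(D\varphi)$ as distributions.*

**Proof.** A compactly supported probability measure $\mu$ on $G$ has a unique center of mass $c$, defined by $\int\log(c^{-1}z)\,d\mu(z)=0$. Solving layer by layer shows that $c$ is a polynomial in finitely many moments of $\mu$ [7, 15].

Fix a smooth probability density supported in $B_1$ and invariant under inversion. Let $\Phi(x,\rho)=\varphi_\rho(x)$ be the center of mass of its image under $z\mapsto\varphi(x\delta_\rho z)$. The map $\Phi$ is smooth. The construction commutes with left translations and dilations, and it fixes graded endomorphisms.

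It suffices to treat $N(A)=\omega(A\xi)-\omega(\xi)$, of weight $w$. Define a left-invariant form $\eta$ by $\alpha\wedge\eta=\alpha(\xi)\,\mathrm{vol}$. It is closed, because $\xi$ is a cycle and $G$ is unimodular. Put
$$J(\rho)=\int\zeta\,(\varphi_\rho^*\omega-\omega)\wedge\eta .$$
The number $\varphi_\rho^*\omega(\xi)(x)$ is unchanged when we rescale at $x$ to $\rho=1$. So Pansu's theorem and dominated convergence give $J(0+)=\int\zeta N(D\varphi)$. This step is a case of the approximation theorem of [15].

The 1-jet of $\Phi$ at $(0,1)$ is a polynomial in finitely many integrals of polynomials of $\varphi$ against fixed smooth functions on $B_1$. Normalize $\varphi$ as in Lemma 3.3. Then this jet differs by $O(\operatorname{osc}(0,1))$ from the jet of $(x,\rho)\mapsto x$.

Rescaling bounds $|J(h)|$ by the first term of (3.4). It also gives, for $\beta=\iota_{\partial_\rho}\Phi^*\omega$ and a left-invariant multivector $\xi'$ of weight $w-w_a$,
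$$|\beta(\xi')|\le C\rho^{w_a-2}\operatorname{osc}(x,\rho).$$
Since $\omega$ is closed, $\partial_\rho\varphi_\rho^*\omega=d\beta$. Hence
$$J'(\rho)=-\int d\zeta\wedge\beta\wedge\eta=-\sum_a\int X_a\zeta\;\beta(\iota_{\theta_a}\xi).$$
In the tangential case $\iota_{\theta_1}\xi=0$. This proves (3.4).

Since $\operatorname{osc}(\cdot,\rho)\le C\rho$, we also have $J(\rho)-J(0+)=O(\rho)$ uniformly in $\varphi$. For fixed $\rho$, the number $J(\rho)$ is continuous in $\varphi$. The last assertion follows.

For (3.5), note that $\operatorname{osc}(\cdot,\rho)$ vanishes outside $E$ when $\rho\le h$. Thus $|J(h)-J(0+)|\le C\int_E[\zeta]_h$. To bound $J(h)$, apply the same homotopy formula to $x\exp(tu(x))$, $0\le t\le1$, where $u=\log(x^{-1}\varphi_h(x))$. After rescaling to $h=1$, the function $u$ and its left-invariant derivatives are bounded on $\operatorname{supp}\zeta$, and $u=0$ outside $E$. This gives $|J(h)|\le C\int_E[\zeta]_h$. □

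## 4 Coercive Symbols and Maps Asymptotic to the Identity

**Definition 4.1** A symbol $\mathfrak g$ is *coercive* if for every $K$ there is a null Lagrangian $N$ such that $N(I)=0$ and $N(A)>0$ for all graded endomorphisms $A\ne I$ with $\|A\|\le K$. □

In this section $\mathfrak g$ is coercive, $\varphi:G\to G$ is $K$-Lipschitz, and $N$ is as in the definition.

**Lemma 4.2** *There is a constant $C_0$ with the following property. For $\kappa\in(0,1/4)$ and $\sigma>0$ there are $\varepsilon,C_1>0$ such that, for all $x$ and $r$,*
$$\operatorname{osc}(x,\kappa r)\le C_0\kappa\operatorname{osc}(x,r)+\sigma T(x,r)+C_1r\,\mathbf 1_{\{\operatorname{osc}(x,r)\ge\varepsilon r\}}\operatorname{av}_{B(x,r)}N(D\varphi),\tag{4.1}$$
*where*
$$T(x,r)=\sum_{i\ge0}2^{i/4}\operatorname{av}_{B(x,r)}\operatorname{osc}(\cdot,2^{-i}r).$$

**Proof.** We may take $x=0$ and $r=1$. We first show that the first two terms suffice when $e=\operatorname{osc}(0,1)$ is small.

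Otherwise there are maps $\varphi_j$ with $e_j\to0$ and $\operatorname{osc}_j(0,\kappa)>C_0\kappa e_j+\sigma T_j$. The left side is at most $\kappa^{-Q}e_j$, so $e_j>0$ and $T_j=O(e_j)$. Normalize as in Lemma 3.3 and put $v_j=\log W_j$. The functions $y_j,v_j$ are uniformly Lipschitz and small in $L^1$, so they tend to zero uniformly. Hence $Xy_j\to0$ weakly-\* for $X\in V_1$.

The bound on $T_j$ makes $y_j/e_j$ precompact in $L^1(B_{1/2})$. Lemma 3.3 does the same for $v_j/e_j$. Let $y,v$ be limits. Dividing (3.3) by $e_j$ and passing to the limit gives
$$Xv=\operatorname{Ad}_x[y,X].$$
Therefore the $\mathfrak g$-valued function $u=y+\operatorname{Ad}_x^{-1}v$ satisfies $Xu+[X,u]_{\mathfrak g}=Xy\in V_1$. The vector field with left-invariant components $u$ satisfies Lemma 2.1(a).

So $y$ lies in a bounded subset of a fixed finite-dimensional space of polynomials. Its oscillation on $B_\kappa$ is at most $(C_0-1)\kappa$ for a suitable $C_0=C_0(G)$. This is a contradiction, and it fixes $\varepsilon$.

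If $e\ge\varepsilon$, the Poincaré inequality gives $\operatorname{av}_{B_1}\|D\varphi-I\|\ge c\varepsilon$. By compactness $N$ is bounded below away from $I$, so $\operatorname{av}_{B_1}N(D\varphi)\ge c(\varepsilon)>0$. The left side of (4.1) is bounded, and the third term dominates it for large $C_1$. □

**Proposition 4.3** *If $|\pi\varphi(x)-\pi(x)|\le C(1+|x|)^{1/2}$ on $G$, then $\varphi$ is a left translation.*

**Proof.** Put $S(R,r)=\operatorname{av}_{B_R}\operatorname{osc}(\cdot,r)$. For $R_0\ge1$ let
$$\Theta=\sup_{R\ge R_0,\ r>0}\frac{S(R,r)}{(R+r)^{1/4}r^{1/2}} .$$
On $B_R$ we have $\operatorname{osc}(\cdot,r)\le C\min\{r,(R+r)^{1/2}\}$. Hence $\Theta<\infty$. For the same reason, the indicator in (4.1) vanishes on $B_R$ unless $r\le C_\varepsilon R^{1/2}$.

Apply (3.4) with $h=R$ and a cutoff between $B_R$ and $B_{2R}$. For $R\ge R_0$ we get
$$\operatorname{av}_{B_R}N(D\varphi)\le\frac CR\Big(S(2R,R)+\int_0^RS(2R,\rho)\frac{d\rho}\rho\Big)\le C\Theta R^{-1/4}.$$

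Now average (4.1) over $x\in B_R$. For $g\ge0$ we have $\operatorname{av}_{x\in B_R}\operatorname{av}_{B(x,r)}g\le2^Q\operatorname{av}_{B_{R+r}}g$. Therefore
$$S(R,\kappa r)\le\Theta\,(R+r)^{1/4}r^{1/2}\big(C_0\kappa+C\sigma+C'R_0^{-1/4}\big),$$
where $C$ depends only on $G$, and $C'$ does not depend on $R_0$. It follows that
$$\Theta\le\kappa^{-3/4}\big(C_0\kappa+C\sigma+C'R_0^{-1/4}\big)\Theta .$$
Choose $\kappa$, then $\sigma$, then $R_0$, so that the factor is less than 1. Then $\Theta=0$. Thus $y$ is constant, and $\varphi$ is a left translation. □

## 5 Main Results

The first theorem is the unconstrained counterpart, for maps, of the constrained rigidity theorem of [2]. Only uniform closeness to an isomorphism is assumed.

**Theorem 1 (Unconstrained Rigidity)** *Let $f_j$ be $K$-Lipschitz maps from a neighborhood of $\bar p\in M$ to $M'$. Let $p_j\to\bar p$, $f_j(p_j)\to\bar p'$ and $r_j\to0$. Suppose that the symbol at $\bar p$ is coercive, and that $(f_j)_{p_j,r_j}$ converges locally uniformly to a graded isomorphism $A:G_{\bar p}\to G_{\bar p'}$. Then $p_j\in\operatorname{Reg}f_j$ for all large $j$.*

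The proof is in Section 7. A diagonal argument gives two consequences for a coercive group $G$.

- **(R1)** If $K$-Lipschitz self-maps $\varphi_j$ of $G$ converge locally uniformly to $\varphi$, and $x_j\to x\in\operatorname{Reg}\varphi$, then $x_j\in\operatorname{Reg}\varphi_j$ for large $j$.
- **(R2)** If $\varphi:G\to G$ is a blow-up of $f$ at $p$, and $0\in\operatorname{Reg}\varphi$, then $p\in\operatorname{Reg}f$.

**Theorem 2 (Regularity of Lipschitz Maps)** *Let $M$ and $M'$ carry 2-distributions with the same constant growth vector $(2,3,5,\dots)$. Suppose that the symbol of $M$ is coercive at almost every point. Then for every locally Lipschitz map $f:M\to M'$, the differential $Df$ is singular almost everywhere outside $\operatorname{Reg}f$, and $f(M\setminus\operatorname{Reg}f)$ has measure zero.*

By Proposition 6.2, in each dimension $n\ge5$ almost every symbol of maximal growth is coercive.

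**Proof.** At almost every point $p$ the symbol is coercive and the blow-up is a graded homomorphism. If $Df(p)$ is invertible, this homomorphism is onto, hence an isomorphism. Then $p\in\operatorname{Reg}f$ by Theorem 1.

Otherwise its image lies in a line, and $f(B(p,5r))$ has volume $o(r^Q)$. By the Vitali covering lemma, the set of such points has a null image. Null sets also have null images, since $Q$ is the same on both sides. □

In particular, if the two distributions have no equivalent open pieces, then every locally Lipschitz map has a null image.

A *dendrite* is a compact, connected, locally connected metric space that contains no simple closed curve.

**Theorem 3 (The Alternative)** *Let $M$ and $M'$ carry (2,3,5)-distributions, let $M$ be connected, and let $f:M\to M'$ be locally Lipschitz. Exactly one of the following holds.*

*(1) The map $f$ is a $C^\infty$ local diffeomorphism carrying one distribution to the other.*

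*(2) The matrix $Df$ has rank at most 1 almost everywhere, and $f(M)$ has measure zero. The restriction of $f$ to each closed coordinate ball factors continuously through a dendrite.*

The proof is in Section 8.

**Corollary 4** *In the setting of Theorem 3, suppose that $f(M)$ has positive measure.*

*(a) The map $f$ preserves abnormal geodesics, the Strong Generalized Legendre Condition and conjugate points. If an abnormal arc satisfies this condition and has no conjugate points, and its image is nonselfintersecting, then the image is strongly minimal for every metric on $M'$.*

*(b) A locally Lipschitz map that agrees with $f$ on a nonempty open set equals $f$.*

*(c) If $M$ is compact and $M'$ is connected, then $f$ is a smooth finite covering.*

**Proof.** We are in case (1). This gives (c), and together with [2, Theorem 3] it gives (a). In (b) both maps are local equivalences. They lift to maps of the Cartan bundles that preserve the canonical parallelisms (see Section 8). The lifts agree over an open set, hence everywhere. □

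## 6 Generic Symbols Are Coercive. Examples

**Lemma 6.1** *Let $N_1,\dots,N_l$ be null Lagrangians vanishing at $I$. Let $Z_0$ be the set of graded endomorphisms, and put $Z_j=\{A\in Z_{j-1}:N_j(A)=0\}$. Suppose that $Z_l=\{I\}$ and that, for each $j$:*

- *$Z_j$ is a manifold near $I$;*
- *$N_j\ge0$ on $Z_{j-1}$, and $dN_j(I)=0$ on $T_IZ_0$;*
- *the Hessian of $N_j|_{Z_{j-1}}$ at $I$ has kernel $T_IZ_j$.*

*Then $\mathfrak g$ is coercive.*

**Proof.** Fix $K$ and argue by descending induction on $j$. Suppose that a combination $N$ of $N_{j+1},\dots,N_l$ is positive on $\{A\in Z_j\setminus\{I\}:\|A\|\le K\}$ and has a positive definite Hessian on $T_IZ_j$.

For large $C$, the Hessian of $N+CN_j$ is positive definite on $T_IZ_{j-1}$. So this function is positive on a punctured neighborhood of $I$ in $Z_{j-1}$. Increasing $C$ preserves this. By compactness it also gives positivity on the rest of $Z_{j-1}\cap\{\|A\|\le K\}$. □

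A symbol has *maximal growth* if it is the quotient of the free nilpotent algebra of some step $s$ by a proper subspace $\mathcal R$ of the top layer $L_s$. For $n=6,7$ the subspace $\mathcal R\subset L_4=V_2\otimes S^2V_1$ is a plane or a line. It determines a binary quadratic form up to scale.

**Proposition 6.2** *A symbol with growth vector $(2,3,5,\dots)$ is coercive in each of the following cases:*

*(a) it is free nilpotent;*

*(b) its only graded automorphisms are the $\delta_\lambda$, $\lambda\ne0$;*

*(c) it has maximal growth, $n=6$ or $7$, and its quadratic form is nondegenerate.*

*For every $n\ge5$, these cases include the symbols of maximal growth for almost all $\mathcal R$ in the corresponding Grassmannian.*

**Proof.** We use the Lefschetz formula $\det_{\mathfrak g}(I-A)=\sum_k(-1)^k\operatorname{tr}(A|H_k)$.

*Cases (a) and (b).* We claim that the homology contains two even weights $0<\mu<\nu$. For the Cartan algebra,
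$$\det\nolimits_{\mathfrak g}(I-\delta_\lambda)=1-2\lambda+3\lambda^4-3\lambda^6+2\lambda^9-\lambda^{10}.$$
If $s\ge4$, the polynomial $\det_{\mathfrak g}(I-\delta_\lambda)$ vanishes to order at least 2 at both $\lambda=1$ and $\lambda=-1$. Its even part has constant term 1 and a multiple root, so it has at least two more monomials. This proves the claim.

Let $\chi_\mu,\chi_\nu$ be the normalized traces of $A$ on nonzero homology spaces of these weights. At $\delta_\lambda$ they equal $\lambda^\mu$ and $\lambda^\nu$. They vanish at singular $A$, because the homological degrees are at least 2. In case (a) their differentials at $I$ vanish on $\mathfrak{sl}_2$. Put
$$N_1=\Delta^2\sum_{v\in\{X_1,X_2,X_1+X_2\}}|Av|^{2s-6}\det(v,Av)^2,$$
$$N_2=\mu\chi_\nu-\nu\chi_\mu+\nu-\mu,\qquad N_3=2-\operatorname{tr}A+\tfrac2\mu(\chi_\mu-1).$$

In case (a), $N_1$ is a null Lagrangian by (3.1), since powers of linear forms span all binary forms. The set $Z_1$ consists of the dilations and the singular endomorphisms. Then $Z_2=\{\delta_{\pm1}\}$ and $Z_3=\{I\}$, and Lemma 6.1 applies. In case (b) omit $N_1$.

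*Case (c).* The automorphisms are the similitudes of the quadratic form. Let $\tau(A)$ be the multiplier, with $\tau(\delta_\lambda)=\lambda^2$, and put $\tau=0$ at singular $A$. In a complex null basis a similitude is diagonal or antidiagonal, and $\tau$ is the product of its two nonzero entries.

The eigenvalues of $\operatorname{diag}(a,b)$ on $\mathfrak g$ are $a,b,ab,a^2b,ab^2$, together with $a^2b^2$ if $n=6$, or $a^3b,ab^3$ if $n=7$. Average $\det_{\mathfrak g}(I-BA)$ over $B=\operatorname{diag}(e^{it},e^{-it})$. For $n=6$ the result is $(1-\tau^3)(1-\tau^4)$ for all $A$. For $n=7$ it is $1$ at singular $A$, and
$$1\pm\tau^2-\tau^3-\tau^4+\tau^5+\tau^6\mp\tau^7-\tau^9$$
otherwise, with the upper signs for diagonal $A$. Separating weights shows that $\tau^3$ and $\tau^4$ are null Lagrangians.

Take $N_1=3\tau^4-4\tau^3+1$, so that $Z_1$ is the orthogonal group. If the form is definite, finish with
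$$N_*=2-\operatorname{tr}A+\tfrac13(\tau^3-1).$$

If the form is indefinite, let $X_1,X_2$ be a real null basis. For $v=X_j$ and $\ell=\theta_i$ the construction of Example 3.2 remains valid, with $s$ replaced by 3 if $n=6$ and by 4 if $n=7$. Hence $\Delta^2a_{ij}^m$ is a null Lagrangian, with $m=2$ or $m=4$ respectively. Put
$$N_2=\Delta^2(a_{11}^m+a_{22}^m+2a_{12}^m+2a_{21}^m)-2-\tfrac{m+4}3(\tau^3-1).$$
It equals $a^m+a^{-m}-2$ at $\operatorname{diag}(a,1/a)$, and it is at least 2 on the antidiagonal part of $Z_1$. So $Z_2=\{\delta_{\pm1}\}$, and we finish with $N_*$.

*Genericity.* It remains to show that for $s\ge5$ almost every nonzero proper subspace $\mathcal R\subset L_s$ has trivial stabilizer in $PGL_2(\mathbb C)$. Put $q=\dim L_s\ge6$ and $k=\dim\mathcal R$. By duality we may assume $k\le q/2$.

As an $\mathfrak{sl}_2$-module, $L_s$ contains $S^{s-2}V_1\oplus S^{s-4}V_1$. So on $L_s$ each eigenspace of a non-scalar $g\in GL_2(\mathbb C)$ has codimension at least 3. The subspaces contained in an eigenspace therefore form a set of codimension at least 3 in the Grassmannian. Any other $g$-invariant subspace contains the plane spanned by $v$ and $gv$ for its generic vector $v$. Counting pairs $(v,\mathcal R)$ shows that these subspaces have codimension at least $q-k\ge3$.

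A nontrivial algebraic subgroup of $PGL_2(\mathbb C)$ contains a nontrivial element that is unipotent or of finite order. Such elements form countably many conjugacy classes, each of dimension 2. So the exceptional subspaces lie in countably many proper subvarieties. These meet the real Grassmannian in a null set. □

**Example 6.3** Two spheres of different radii, rolling without slipping or twisting, define a homogeneous (2,3,5)-distribution. It is locally equivalent to the Cartan group only if the ratio of the radii is 3 : 1 (see [1]). For every other ratio, each Lipschitz map from a domain of the Cartan group to the configuration space locally factors through a dendrite.

By contrast, Le Donne and Young [17] cover such a manifold, up to a null set, by countably many bi-Lipschitz images of subsets of the Cartan group. By Theorem 3, none of their charts of positive measure has a Lipschitz extension to an open set. □

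**Example 6.4** Theorems 2 and 3 have no analogue for Engel structures. On the space of 2-jets of functions of $x$, add the 2-jet of a compactly supported function $h(x)$ that is $C^{2,1}$ but not $C^3$. The resulting map is bi-Lipschitz and is the identity on an open set, but it is not smooth. □

## 7 Proof of Theorem 1

Let $\mathcal P_k$ be the space of polynomial maps of $\mathbb R^n$ whose $a$-th component has weighted degree at most $w_a+k$. Then $A\in\mathcal P_0$. Distances between maps are measured in the supremum norm on $[-1,1]^n$. For a $K$-Lipschitz map $f$ put
$$e_k(p,r)=\operatorname{dist}(f_{p,r},\mathcal P_k).$$
These numbers are uniformly bounded. We call a pair $(p,r)$ *$\varepsilon$-good* if $\operatorname{dist}(f_{p,r},A)<\varepsilon$. The next lemma does not use coercivity.

**Lemma 7.1** *Fix $K$, $k$ and a graded isomorphism $A:G_{\bar p}\to G_{\bar p'}$. There are $\varepsilon_k,C_k>0$ with the following property. Let $p_*$ and $f(p_*)$ be $\varepsilon_k$-close to $\bar p$ and $\bar p'$, and let $R\le\varepsilon_k$ and $\rho\ge0$. Suppose that all pairs with $p\in B(p_*,R)$ and $\rho<r\le R$ are $\varepsilon_k$-good. Then*
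$$e_k(p_*,r)\le C_k\big((r/R)^{k+1/2}+(\rho/r)^{1/2}\big),\qquad 0<r\le R .$$

**Proof.** The case $\rho=0$ follows by letting $\rho\to0$, so assume $\rho>0$. Put $b(p)=R-d(p,p_*)$ and
$$\Lambda=\sup_{p\in B(p_*,R),\ 0<r\le b(p)}\ \frac{e_k(p,r)}{(r/b(p))^{k+1/2}+(\rho/r)^{1/2}}<\infty .$$
If the lemma fails, there is a sequence of data along which the goodness parameter tends to zero and $\Lambda\to\infty$. We omit its index.

Choose $(p,r)$ at which the quotient is at least $\Lambda/2$. Put $e=e_k(p,r)$ and $F=f_{p,r}$. Since $e$ is bounded, $r/b(p)\to0$ and $\rho/r\to0$. Also $r^{k+1}=o(e)$. For each fixed $\lambda\ge1$ the pair $(p,\lambda r)$ is eventually good, so $F\to A$ locally uniformly.

By the choice of $(p,r)$, whenever $d(\tilde p,p)\le b(p)/2$ and $\lambda r\le b(p)/2$ we have
$$e_k(\tilde p,\lambda r)\le Ce\,(\lambda^{k+1/2}+\lambda^{-1/2}).\tag{7.1}$$
Let $P\in\mathcal P_k$ be a best approximation to $F$, and put $u=(F-P)/e$. Then $P\to A$ and $\operatorname{dist}(u,\mathcal P_k)=1$.

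By (7.1) with $\tilde p=p$,
$$\operatorname{dist}(\delta_{1/\lambda}u\delta_\lambda,\mathcal P_k)\le C\lambda^{k+1/2}\qquad(\lambda\ge1).\tag{7.2}$$
Since $|u|\le1$ on the unit cube, the maps $u$ are locally uniformly bounded.

Next apply (7.1) with $\lambda\le1$ and $\tilde p$ at distance $O(r)$ from $p$. The coordinate changes in the source are polynomial, and the first two target coordinates change only by constants. Hence, on each Euclidean ball of radius $c\lambda^s$ in a fixed compact set, $u_1$ and $u_2$ are within $C\lambda^{1/2}$ of polynomials of bounded degree. By Campanato's theorem they are equicontinuous.

Let $X$ be one of the two rescaled fields in the source, and let $c_{ai}$ be the rescaled coefficients (2.1) in the target. For $a\ge3$ we have $XF_a=\sum_ic_{ai}(F)XF_i$, and the $XF_i$ are bounded. Thus
$$X\Big(u_a-\sum_ic_{ai}(P)u_i\Big)=\sum_i\frac{c_{ai}(F)-c_{ai}(P)}e\,XF_i-\sum_iX\big(c_{ai}(P)\big)u_i-E_a,\tag{7.3}$$
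where $E_a=e^{-1}\big(XP_a-\sum_ic_{ai}(P)XP_i\big)$.

Since $r^{k+1}=o(e)$, the term $E_a$ is a polynomial of bounded degree plus $o(1)$. All other terms of (7.3) are bounded as distributions. Hence $E_a$ is locally bounded and subconverges to a polynomial. The right side of (7.3) is then locally bounded, so the remaining components of $u$ are equicontinuous too.

Let $u_\infty$ be a locally uniform limit. The functions $XF_i$ converge weakly-\* to the corresponding derivatives of $A$, so we can pass to the limit in (7.3). The limit equation says that the linearization of the contact equations at $A$, applied to $u_\infty$, is polynomial. Equivalently, the vector field $(dA)^{-1}u_\infty$ satisfies the hypothesis of Lemma 2.1(b).

So $u_\infty$ is polynomial, and (7.2) forces $u_\infty\in\mathcal P_k$. This contradicts $\operatorname{dist}(u_\infty,\mathcal P_k)=1$. □

**Proof of Theorem 1.** Let $a(p,r)$ be the $2\times2$ matrix whose $i$-th column consists of the first two components of $f_{p,r}$ at the $i$-th unit vector. Since $f_{p,r}(0)=0$, on the unit cube the map $\pi f_{p,r}$ differs from $a(p,r)\pi$ by at most $Ce_0(p,r)$. In particular,
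$$\|a(p,r)-a(p,r')\|\le Ce_0(p,r)\qquad(r/2\le r'\le r).\tag{7.4}$$

Decrease $\varepsilon_0$ so that the matrices $a(p,r)$ of $\varepsilon_0$-good pairs lie in a compact set of invertible matrices. For $f=f_j$, call a pair with $d(p,p_j)\le r_j$ and $0<r\le r_j$ *bad* if it is not $\varepsilon_0$-good.

Suppose that $r/r_j$ stays bounded below. Then any limit of the maps $(f_j)_{p,r}$ has the same projection to $V_1$ as $A$, and hence equals $A$. So bad pairs have $r=o(r_j)$, uniformly.

*Step 1: for large $j$, no bad pair is centered in $B(p_j,r_j/2)$.* Suppose that, along a subsequence, $p_0$ is the center of such a pair. The function $\sqrt{rr_j}-d(p,p_0)$ attains a positive maximum on the bad pairs, say at $(p_*,\rho)$. Then $d(p_*,p_0)=o(r_j)$, and every bad pair satisfies
$$r\le2\rho+2d(p,p_*)^2/r_j .$$
For $r\le r_j/8$, apply Lemma 7.1 with $R=r^{2/3}r_j^{1/3}$ and with $2\rho+2R^2/r_j$ in place of $\rho$. This gives
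$$e_0(p_*,r)\le C\big((r/r_j)^{1/6}+(\rho/r)^{1/2}\big).\tag{7.5}$$
Sum (7.4) over dyadic scales. For fixed $\lambda\ge1$ and $\kappa\le1/8$, and for large $j$, we obtain
$$\|a(p_*,\lambda\rho)-a(p_*,\kappa r_j)\|\le C(\kappa^{1/6}+\lambda^{-1/2}).$$

Let $\varphi$ be a limit of $(f_j)_{p_*,\rho}$. Let $j\to\infty$, so that $a(p_*,\kappa r_j)\to A|_{V_1}$, and then let $\kappa\to0$. Together with (7.5) this yields
$$|\pi\varphi(x)-\pi A(x)|\le C(1+|x|)^{1/2}.$$
Proposition 4.3 applies to $A^{-1}\varphi$. Since $\varphi(0)=0$, it gives $\varphi=A$. This is impossible, because the pairs $(p_*,\rho)$ are bad.

*Step 2: smoothness.* Fix a large $j$ and put $f=f_j$. By Step 1 and Lemma 7.1 with $\rho=0$, we have $e_0(p,r)\le C(r/r_j)^{1/2}$ on $\Omega=B(p_j,r_j/4)$. By (7.4), the matrices $a(p,r)$ converge uniformly, as $r\to0$, to a continuous invertible matrix $a(p)$.

Consequently, for each $\tilde p\in\Omega$, the maps $f_{p,r}$ converge as $(p,r)\to(\tilde p,0)$ to the graded isomorphism with matrix $a(\tilde p)$. Apply Lemma 7.1 to this isomorphism, with arbitrary $k$ and with $\rho=0$. It gives $e_k(p,r)\le Cr^{k+1/2}$ for $p$ near $\tilde p$.

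So, in the fixed charts, $f$ is within $Cr^k$ of a polynomial of bounded degree on each Euclidean ball of radius $cr^s$ near $\tilde p$. By Campanato's theorem, $f$ is $C^\beta$ near $\tilde p$ for all $\beta<k/s$. Since $k$ and $\tilde p$ are arbitrary, $f$ is smooth on $\Omega$.

Its differential maps one distribution onto the other. Taking brackets shows that the differential is onto, so $f$ is a local equivalence on $\Omega$. □

## 8 Proof of Theorem 3

In this section $G$ is the Cartan group. We use the following parts of Cartan's theory [11], as presented in [9].

A (2,3,5)-distribution has a canonical Cartan connection of type $(G_2,P)$. Here the split group $G_2$ acts on $\mathbb R^7$, and $P$ is the stabilizer of a null line $\mathbb Rv_0$, with Levi factor $GL_2(\mathbb R)$. Local equivalences lift to maps that preserve the connections. The group $G$ is the open cell of $G_2/P$, and every local equivalence from a connected open subset of $G$ to $G$ is the restriction of an element of $G_2$.

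A *half-space* of $G$ is a set $\{\ell\circ\pi\le0\}$ with $0\ne\ell\in V_1^*$. Let $\mathcal H_K$ be the set of $K$-Lipschitz maps $\varphi:G\to G$ that agree with a graded automorphism on a half-space and satisfy $0\notin\operatorname{Reg}\varphi$.

**Lemma 8.1** *Let $f$ be a $K$-Lipschitz map of (2,3,5)-manifolds. Let $p$ be an accessible boundary point of $\operatorname{Reg}f$, with ball $O$. Then $Df(x)$ has an invertible limit $A$ as $x\to p$ in $O$. Every blow-up of $f$ at $p$ belongs to $\mathcal H_K$ and agrees with $A$ on a half-space.*

**Proof.** Choose sections of the Cartan bundles near $p$ and $f(p)$, with connection forms $\alpha,\alpha'$. On $O$, near $p$, the lift of $f$ is a function $H$ with values in $P\subset GL_7$. It satisfies
$$dH=H\alpha-(f^*\alpha')H .$$
Since $f$ is Lipschitz, the coefficients of this linear equation are bounded along admissible paths of bounded speed.

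Let $X$ be a horizontal field pointing into $O$ at $p$. Its trajectories from points of $O$ near $p$ stay in $O$ for a fixed time and end in a compact subset of $O$. By Gronwall's inequality, $H$ and $H^{-1}$ are bounded and uniformly Lipschitz along them. At each fixed positive time, $H$ has a limit as the initial point tends to $p$. Hence $H$ has a limit in $P$ at $p$, and its Levi component gives $A$.

The rescaled balls converge to a half-space. On its interior a blow-up $\varphi$ has $D\varphi=A$, so $\varphi=A$ there. Finally, $0\notin\operatorname{Reg}\varphi$ by (R2). □

**Lemma 8.2** *The set $\mathcal H_K$ is empty.*

**Proof.** Suppose not. Let $m>0$ be the supremum of $|\Delta(A)|$ over the automorphisms that occur. By compactness and (R1), it is attained by some $\varphi_0\in\mathcal H_K$, with automorphism $A_0$. After a rotation its half-space is $\{x_1\le0\}$.

*Step 1: if $\varphi:G\to G$ is $K$-Lipschitz and $\operatorname{Reg}\varphi\ne G$, then $|\Delta(D\varphi)|\le m$ almost everywhere.*

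By Theorem 2 it suffices to consider a component $U$ of $\operatorname{Reg}\varphi$. There $\varphi$ equals some $g\in G_2$.

The dilations act on $\mathbb R^7$ with weights $-2,\dots,2$ and multiplicities $1,2,1,2,1$, and $v_0$ has weight $-2$. Let $\sigma(x)$ be the $v_0$-component of $gxv_0$. This is a polynomial on $G$. For $X\in V_1$ we have $X^2v_0=0$, since $V_1$ has no nonzero $SL_2$-invariant quadratic form. Thus $\sigma$ is affine on every horizontal line.

For $x\in U$, the element $\varphi(x)^{-1}gx\in P$ has Levi component $D\varphi(x)$ and multiplies $v_0$ by $\sigma(x)$. Hence
$$|\sigma|=|\Delta(D\varphi)|^{-1}\quad\text{on }U.$$

Suppose that a component $\Omega$ of $\{|\sigma|<1/m\}$ meets $U$. By Lemma 8.1 and the definition of $m$, the set $U\cap\Omega$ has no accessible boundary point in $\Omega$. So $\Omega\subset U$ by Bony's theorem, and $\sigma$ has no zero in $\Omega$.

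If $\sigma$ were nonconstant on a horizontal line meeting $\Omega$, it would reach zero along that line inside $\Omega$. Therefore $\sigma$ is constant, and $G=\Omega\subset U$. This contradiction proves Step 1.

*Step 2: a chain of classes.* Let $\mathcal C_0$ be the set of maps $\varphi$ that equal the identity on $\{x_1\le0\}$ and for which $A_0\varphi$ is $K$-Lipschitz. It is compact. It is invariant under conjugation by dilations and by left translations from the subgroup $\{x_1=0\}$. Its elements satisfy
$$d(x,\varphi(x))\le C\max(x_1,0).\tag{8.1}$$

Such a map is the identity on the component of $\operatorname{Reg}\varphi$ that contains $\{x_1<0\}$. So either $\varphi=\mathrm{id}$, or Step 1 applies to $A_0\varphi$. In both cases $|\Delta(D\varphi)|\le1$.

We shall prove that $\mathcal C_0=\{\mathrm{id}\}$. This is a contradiction, since $A_0^{-1}\varphi_0\in\mathcal C_0$.

By (3.2) and polarization in $\ell$, the following are tangential null Lagrangians:
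$$N_1=\Delta^2a_{12}^2,\qquad N_2=1-\Delta(a_{11}a_{22}+a_{12}a_{21}),$$
$$N_3=\Delta^2a_{22}^2-2a_{22}+1,\qquad N_4=1-\Delta a_{22}^2.$$
Let $\mathcal C_i$ consist of the maps in $\mathcal C_{i-1}$ with $N_i(D\varphi)=0$ almost everywhere. These classes have the same invariance, and they are closed by Lemma 3.4.

On $\mathcal C_{i-1}$ we have $N_i(D\varphi)\ge0$. Indeed, $N_2,N_3,N_4$ reduce there to $1-\Delta^2$, $(a_{22}-1)^2$ and $1-\Delta$ respectively.

Let $\varphi\in\mathcal C_4$. Then $D\varphi\,X_2=X_2$, so $\varphi(x\exp tX_2)=\varphi(x)\exp tX_2$. By (8.1), the conjugates of $x^{-1}\varphi(x)$ by $\exp tX_2$ are bounded. They are polynomial in $t$, hence constant. Thus $\log(x^{-1}\varphi(x))$ lies in the centralizer $\mathbb RX_2\oplus V_3$ of $X_2$.

In (3.3) we therefore have $y=y_2X_2$ and $W\in\exp V_3$. For $X=X_1$, the $V_2$-component of (3.3) gives $y_2=0$. So $\mathcal C_4=\{\mathrm{id}\}$.

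*Step 3: if $\mathcal C_i=\{\mathrm{id}\}$, then $\mathcal C_{i-1}=\{\mathrm{id}\}$.* Let $\varphi\in\mathcal C_{i-1}$ and $\Sigma=G\setminus\operatorname{Reg}\varphi$. There are constants $c>0$ and $L\ge2$ such that
$$\int_{B(x,Lh)}N_i(D\varphi)\ge ch^Q\qquad\text{whenever }x\in\Sigma,\ x_1\le h.\tag{8.2}$$
Indeed, by invariance we may take $h=1$ and $x=\exp(x_1X_1)$ with $0\le x_1\le1$. A sequence of counterexamples with $c\to0$ and $L\to\infty$ would subconverge to an element of $\mathcal C_i$, that is, to the identity. This contradicts (R1).

Let $\nu(h,R)$ be the largest number of $h$-separated points in $\Sigma\cap\{x_1\le h\}\cap B_R$. For $R\ge h$, let $\zeta$ be the product of a cutoff in $x_1$ at scale $h$ and a cutoff at scale $R$. Choose it equal to 1 on $\{x_1\le(L+1)h\}\cap B_{(L+1)R}$ and supported in $\{x_1\le2Lh\}\cap B_{2LR}$.

Since $X_ax_1=0$ for $a\ge2$ and $N_i$ is tangential, $[\zeta]_h\le Ch/R$. By (8.2), (8.1) and (3.5),
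$$\nu(h,R)\,h^Q\le C\int\zeta N_i(D\varphi)\le C\,\frac hR\,\operatorname{vol}(E\cap\operatorname{supp}\zeta).$$

If $\varphi(x)\ne x$, the $X_1$-segment from $x$ to $\{x_1=0\}$ meets $\Sigma$. Put $L'=4L+2$. Then $E\cap\operatorname{supp}\zeta$ lies within distance $L'h$ of $\Sigma\cap\{x_1\le L'h\}\cap B_{L'R}$. Therefore
$$\nu(h,R)\le C\,\frac hR\,\nu(L'h,L'R).$$

Fix the ratio $h/R$ so small that the factor is at most $1/2$. For a fixed ratio, $\nu$ is bounded independently of $h$. Iteration gives $\nu(h,R)=0$. Since $h$ is arbitrary, $\Sigma$ is empty, and $\varphi=\mathrm{id}$. □

**Proof of Theorem 3.** By Lemmas 8.1 and 8.2, $\operatorname{Reg}f$ has no accessible boundary point. By Bony's theorem it is either all of $M$, which is case (1), or empty.

Suppose it is empty. By Theorem 2, $Df$ is singular almost everywhere and $f(M)$ is null. It remains to construct the dendrite.

*Small loops.* Let $\alpha$ be a smooth 1-form on $M'$. Put
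$$\epsilon(x,r)=r^{-4}\sup_\gamma\Big|\int_{f\circ\gamma}\alpha\Big|,$$
where $\gamma$ runs over the closed admissible paths through $x$ of length at most $r$.

Let $q=f(x)$. Consider the 14 functionals $g\mapsto X_{i_1}\cdots X_{i_l}g(q)$, with $1\le l\le3$ and indices in $\{1,2\}$. They are independent, because the growth vector is (2,3,5). So we can subtract from $\alpha$ an exact form, locally uniformly bounded with its derivatives, to achieve $\alpha(X_i)=O(d(q,\cdot)^3)$. Thus $\epsilon$ is locally bounded.

At almost every $x$, the rescaled image loops subconverge, with bounded speed, to closed paths in a line. The limiting form has zero integral over such a path. Hence $\epsilon(\cdot,r)\to0$ in $L^1_{\rm loc}$.

*Local exactness.* We use a filling argument in the manner of Gromov [13]. Near a given point, choose five flows of $X_1$ or $X_2$ whose composition has full rank with respect to the five times, at some value of these times. Follow them by the fixed flows that undo this value.

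Varying the five times gives admissible paths $\gamma_{z,x}(t)$ from $z$ to $x$, for all $z,x$ near the point. They depend smoothly on $(z,x)$. For each $t$ the map $(z,x)\mapsto\gamma_{z,x}(t)$ is a submersion, uniformly in $t$, because for fixed times it is a diffeomorphism in $z$.

Let $c(\tau)$ be a short trajectory of $X_1$ or $X_2$ starting at $x$. Subdivide the surface $\gamma_{z,c(\tau)}(t)$ with step $r^3$ in $\tau$ and step $r$ in $t$. Neighboring nodes are at distance $O(r)$. So the loop formed by $c$ and the two extreme paths is a sum of $O(r^{-4})$ admissible loops of length $O(r)$, each passing through a node.

As $(z,x)$ varies, each node is distributed with bounded density. Hence the absolute value of the integral of $\alpha$ over the image of the large loop has mean at most $C\int\epsilon(\cdot,Cr)$. This tends to zero with $r$. By continuity, the integral vanishes for every $(z,x)$.

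Call a concatenation of trajectories of $\pm X_1,\pm X_2$ a *broken path*. We have shown that along broken paths $f^*\alpha$ has the local primitive $x\mapsto\int_{f\circ\gamma_{z,x}}\alpha$. By the Rashevsky–Chow theorem, two local primitives differ by a locally constant function. Therefore, in an open coordinate ball $O$ with a fixed frame, $\int_{f\circ\gamma}\alpha$ depends only on the end-points of the broken path $\gamma$.

*The dendrite.* Let $x,x'\in O$ with $f(x)\ne f(x')$. The functional $\alpha\mapsto\int_{f\circ\gamma}\alpha$ is the same for all broken paths from $x$ to $x'$ in $O$. It is a nonzero vector measure without atoms. Choose a point $q\ne f(x),f(x')$ in its support. Every such path meets $f^{-1}(q)$, so $f^{-1}(q)$ separates $x$ from $x'$ in $O$.

Let $\bar B\subset O$ be a closed ball, and take the monotone–light factorization $\bar B\to\mathcal T\to M'$ of $f$ [27]. The points of $\mathcal T$ are the components of the fibers of $f|_{\bar B}$, and $\mathcal T$ is a locally connected metric continuum. A closed ball is unicoherent. So a closed set that separates two of its points has a component that separates them [27]. Hence any two points of $\mathcal T$ with different images are separated by a single point of $\mathcal T$.

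If $\mathcal T$ contained a simple closed curve, the light map $\mathcal T\to M'$ would be nonconstant on it. Two points of the curve would then be separated by a single point, which is impossible. So $\mathcal T$ is a dendrite. □
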